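# Exact Line Search Halves the Worst-Case Rate of Stochastic Dual Coordinate Ascent for Ill-Conditioned Sign-Constrained Ridge Regression

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Takada et al. learn sign-constrained linear predictors by stochastic dual coordinate ascent (SDCA) with an exact piecewise quadratic line search. Their guarantee has convergence factor $1-1/(n+\kappa)$, for $n$ examples and condition number $\kappa$. For the square loss, the better factor $1-2/(2n+\kappa)$ is known if either the sign constraints or the line search are removed. We prove that this improvement fails when both are present. For every $\delta>0$ and all sufficiently large $n$ and $\kappa/n$, we construct a ridge regression problem whose expected primal and dual errors stay above a constant multiple of $(1-(1+\delta)/(n+\kappa))^t$ at every iteration $t$. With a suitable warm start, the lower bound also holds for the quadratic hinge loss and the log loss.

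**key words:** *sign constraints, stochastic dual coordinate ascent, exact line search, lower bound, worst-case convergence rate.*

## 1. Introduction

Given inputs $x_1,\dots,x_n\in\mathbb R^d$ of norm at most $R$, convex $1/\gamma$-smooth losses $\phi_i$, and an index set $\mathcal I_\ge\subseteq[d]$, sign-constrained learning is the problem

$$\min\ P(w):=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\phi_i(\langle w,x_i\rangle)\quad\text{subject to}\quad w_h\ge0\ \ (h\in\mathcal I_\ge).\tag{1}$$

Its condition number is $\kappa:=R^2/(\lambda\gamma)$. The square loss $\frac12(s-y_i)^2$ and the quadratic hinge loss have $\gamma=1$, and the log loss has $\gamma=4$.

Takada et al. [13] solve (1) by SDCA. The sign constraints make their line search piecewise quadratic, and they show how to perform it exactly. They prove that $n+\kappa$ iterations reduce the expected dual error by a factor $\mathrm e$.

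There is reason to expect a better bound. For the square loss, the cheaper proximal step of [10] ignores the breakpoints and asymptotically needs at most $n+\kappa/2$ iterations per factor $\mathrm e$ [8], [9]. From any given point, the exact step gains at least as much as the proximal step.

In this paper, we show that the rate in [13] nevertheless cannot be improved for ill-conditioned problems. For the square loss, as $n\to\infty$ and $\kappa/n\to\infty$, the worst-case asymptotic number of iterations per factor $\mathrm e$ is as follows.

| | Proximal step | Exact line search |
|---|---|---|
| Without sign constraints | $(\frac12+o(1))\kappa$ | $(\frac12+o(1))\kappa$ |
| With sign constraints | $(\frac12+o(1))\kappa$ | $(1+o(1))\kappa$ |

The lower bound in the last cell is our contribution. The difficulty is that a single problem must keep the one-step estimate nearly tight for all time, although the coordinates are drawn at random. We achieve this by building a ratchet out of sign constraints.

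Section 2 reviews earlier bounds, and Section 3 puts the dual problem in a convenient form. The results are stated in Section 4 and the data are constructed in Section 5. Section 6 concludes, and the appendices contain the proofs.

## 2. Related work

The factor $1-1/(n+\kappa)$ goes back to Shalev-Shwartz and Zhang [10], [11]. Sign-constrained SDCA was studied in [6], [13]. Accelerated variants [12] depend more mildly on $\kappa$, and our lower bound does not concern them.

Consider a $1$-strongly convex function with coordinatewise smoothness constant $L$. Nesterov [9] gave two analyses of randomized coordinate descent. The first yields the factor $1-1/(nL)$ and also covers exact minimization. The second yields $1-2/(n(1+L))$ but uses the fixed step. Lu and Xiao [8] extended the second to composite objectives. Abbaszadehpeivasti et al. [1] recovered the first factor numerically for one iteration, and noted that this does not establish tightness. For the full gradient method, exact line search is about twice as fast as the step $1/L$ in the ill-conditioned worst case [4]. Our result reverses this comparison for coordinate descent: with $L=1+\kappa/n$, it shows that $1-1/(nL)$ is asymptotically sharp for exact minimization.

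The closest lower bound is due to Arjevani et al. [3]; see also Hannah et al. [5]. In their quadratic example the expected iterate contracts by $1-1/(n+\kappa)$. This gives the *square* of that factor for the objective error, and so leaves the gap of two that we close.

One ingredient is borrowed. Successive projections onto nearly parallel lines rotate a vector while barely shortening it. This is the quantum Zeno effect [2], and it has been used in counterexamples on products of projections [7]. We also use standard drift and averaging arguments for Markov chains.

## 3. Primal and dual problems

Dividing the inputs by $\sqrt{\lambda n}$ and replacing $\lambda$ by $1/n$ changes neither the objective errors nor the dual iterates. We therefore take $\lambda=1/n$ and write $K:=\kappa/n=R^2/\gamma$.

Let $X:=[x_1,\dots,x_n]$ and $s_\pm:=\max\{\pm s,0\}$. Let $\pi$ replace each constrained entry of a vector by its positive part. The dual objective is

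$$D(\alpha)=-\frac1{2n}\|\pi(X\alpha)\|^2-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i),\tag{2}$$

and the associated primal point is $w=\pi(X\alpha)$ [13]. The errors are

$$h_{\rm P}^{(t)}:=P(w^{(t)})-P(w_\star),\qquad h_{\rm D}^{(t)}:=D(\alpha_\star)-D(\alpha^{(t)}).$$

For the square loss, $\phi_i^*(-\alpha_i)=\frac12\alpha_i^2-y_i\alpha_i$. Put $z:=\alpha-\alpha_\star$ and $f(z):=nh_{\rm D}$. Then $f$ is $1$-strongly convex, and its curvature along coordinate $i$ is at most $1+\|x_i\|^2\le1+K$.

Suppose that the constrained entries of $Xz^0$ vanish for some $z^0\in\mathbb R^n$, and choose the labels

$$y:=-z^0-X^\top Xz^0.\tag{3}$$

Then $\pi(X(z-z^0))=\pi(Xz)-Xz^0$. Expanding (1) and (2) gives $\alpha_\star=-z^0$, $\nabla P(w_\star)=0$, and

$$f(z)=\tfrac12\|z\|^2+\tfrac12\|\pi(Xz)\|^2,\qquad nh_{\rm P}=\tfrac12\|\pi(Xz)\|^2+\tfrac12\|X^\top\pi(Xz)\|^2.\tag{4}$$

The start $\alpha^{(0)}=0$ corresponds to $z=z^0$.

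## 4. SDCA framework

**Algorithm 1** (Takada et al. [13]). At each iteration:

1. Draw $i\in[n]$ uniformly and independently, and put $q:=-\phi_i'(\langle w,x_i\rangle)-\alpha_i$.
2. Find $\eta\in[0,1]$ maximizing
$$\tfrac12\|\pi(X\alpha)\|^2-\tfrac12\|\pi(X\alpha+\eta qx_i)\|^2+\eta\big(\phi_i^*(-\alpha_i)-\phi_i^*(-\alpha_i-q)\big)+\tfrac\gamma2q^2\eta(1-\eta).\tag{5}$$
3. Add $\eta q$ to $\alpha_i$.

Expression (5) is a lower bound on the increase of $nD$, so $D$ never decreases. For the square loss, (5) equals that increase. Moreover $q=-\partial_if$, so the curvature bounds place the unrestricted maximizer in $[0,1]$. Algorithm 1 is then exact coordinate minimization of $f$.

For the square loss, the *proximal step* [10, Option I] instead takes $\eta=1/(1+\|x_i\|^2)$. The two steps coincide when $\mathcal I_\ge=\emptyset$. The following upper bounds are known.

**Proposition 1:** (i) [13, (A·20)] Algorithm 1 satisfies

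$$\mathbb E h_{\rm D}^{(t)}\le\Big(1-\frac1{n+\kappa}\Big)^th_{\rm D}^{(0)},\qquad \mathbb E h_{\rm P}^{(t)}\le(n+\kappa)\Big(1-\frac1{n+\kappa}\Big)^th_{\rm D}^{(0)}.$$

(ii) [8], [9] For the square loss, the proximal step satisfies

$$\mathbb E h_{\rm D}^{(t)}\le(2+K)\Big(1-\frac2{2n+\kappa}\Big)^th_{\rm D}^{(0)},\qquad h_{\rm P}^{(t)}\le(1+\kappa)h_{\rm D}^{(t)}.$$

Our main result matches the rate in (i).

**Theorem 1:** For every $\delta\in(0,1)$ there are $d,n_0,K_0$ and $c_0>0$ with the following property. Whenever $n\ge n_0$ and $\kappa\ge K_0n$, there is a problem (1) with the square loss, $d$ features and $\|x_i\|\le R$ on which Algorithm 1, started at $\alpha^{(0)}=0$, has $h_{\rm D}^{(0)}>0$ and, for all $t\ge0$,

$$\mathbb E h_{\rm D}^{(t)}\ge(1-\delta)\Big(1-\frac{1+\delta}{n+\kappa}\Big)^th_{\rm D}^{(0)},\qquad \mathbb E h_{\rm P}^{(t)}\ge c_0\Big(1-\frac{1+\delta}{n+\kappa}\Big)^th_{\rm D}^{(0)}.\tag{6}$$

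The guarantee in [13] allows any starting point. With that freedom, its rate is also sharp for classification.

**Theorem 2:** Theorem 1 holds for the quadratic hinge loss and for the log loss, with labels in $\{\pm1\}$, if $\alpha^{(0)}=0$ is replaced by a suitable point near $\alpha_\star$.

For the square loss and $\alpha^{(0)}=0$, let $T(\epsilon_{\rm D})$ be the first $t$ with $\mathbb Eh_{\rm D}^{(t)}\le\epsilon_{\rm D}$. Let $\mathcal T$ be the supremum, over problems with given $n$ and $\kappa$, of $\limsup_{\epsilon_{\rm D}\to0}T(\epsilon_{\rm D})/\log(1/\epsilon_{\rm D})$.

**Corollary 1:** (i) For $n\ge n_0$ and $\kappa\ge K_0n$, Algorithm 1 has

$$\frac{n+\kappa}{1+\delta}-1\le\mathcal T\le n+\kappa .$$

For the proximal step, and for Algorithm 1 without sign constraints, $(n+\kappa-1)/2\le\mathcal T\le n+\kappa/2$.

(ii) Take problems from Theorem 1 with $\delta\to0$ and $K\to\infty$. For fixed $s>0$ and $t=\lfloor s(n+\kappa)\rfloor$, we have $h_{\rm D}^{(t)}/h_{\rm D}^{(0)}\to \mathrm e^{-s}$ in probability.

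Part (ii) shows that typical runs follow the upper bound on this time scale. Proposition 1(ii) and Corollary 1 are proved in Appendix A, and the theorems in Appendix C.

## 5. Construction of the data

We first describe an idealized Markov chain. We then build data on which Algorithm 1 simulates it.

### 5.1 A ratchet

Fix an integer $m\ge2$ and a number $0<\mu\le1/(16m)$. Put $\psi:=1/m$ and $\theta_k:=k\psi/m$. A state is $u=(v,g,\beta,p,\tau)\in\mathbb R^{m+3}$, where $\beta\in\mathbb R^{m-1}$. Define

$$U:=\sum_k\beta_k,\qquad \Psi_0:=\tfrac12(v_+^2+\mu^2v_-^2+g^2),\qquad \Psi:=\Psi_0+\tfrac\mu2\|\beta\|^2.\tag{7}$$

Given an *amplitude* $a\in\mathbb R$, there are $m+4$ moves. Move $j$ changes $u$ by a multiple of a vector $b_j$.

| Move $j$ | Direction $b_j$ | Effect |
|---|---|---|
| $\mathsf V$ | $\mathbf e_v$ | $v\leftarrow0$ |
| $\mathsf G$ | $\mathbf e_g+\mathbf e_\tau$ | $(g,\tau)\leftarrow(a,\ \tau+a-g)$ |
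| $\mathsf T$ | $\mathbf e_\tau$ | $\tau\leftarrow0$ |
| $\mathsf L$ | $\mathbf e_p$ | $p\leftarrow\min\{U,\tau/\mu\}$ |
| $\mathsf P_k$, $k<m$ | $\cos\theta_k\,\mathbf e_v-\sin\theta_k\,\mathbf e_g+\mathbf e_{\beta_k}$ | minimize $\Psi$ subject to $\beta_k\ge0$, $U\ge p$ |
| $\mathsf P_m$ | $\cos\psi\,\mathbf e_v-\sin\psi\,\mathbf e_g$ | minimize $\Psi$ |

Denote the result by $\mathcal M_j(u,a)$. For $k<m$, the step of $\mathsf P_k$ is the maximum of the unconstrained step, $-\beta_k$, and $p-U$. Hence every $\mathcal M_j$ is Lipschitz and positively homogeneous in $(u,a)$.

Given positive integers $N_j$ with sum $n_0$, the *ratchet chain* applies independent moves with probabilities $N_j/n_0$, keeping $a$ fixed.

The following description is only motivation. The convergence rate will be proportional to the mean of $a-g$. The moves $\mathsf V$ and $\mathsf P_m$ project $(v,g)$ back and forth between two lines at angle $\psi$, and each projection loses a fraction of about $\psi^2/2$. Returning through $\mathsf P_1,\dots,\mathsf P_m$ almost removes one of these two losses. Randomly drawn backward steps would spoil this, so the lock $\mathsf L$ forbids them.

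The lock makes $\beta$ grow, and the rare move $\mathsf T$ therefore releases it. Then $\beta$ unwinds and pushes $v$ far below zero, where $\Psi$ is nearly flat. One exact step $\mathsf V$ brings $v$ all the way back. The proximal step would move it only a small part of that distance.

**Lemma 1:** For every $\delta>0$ there are $m$, $\mu$, even integers $N_j$ with $N_{\mathsf V}=N_{\mathsf G}=:N$, and constants $\bar e>0$, $C_1\ge1$ such that

$$\frac{2\bar e}{\sin^2\psi}\Big(1+\frac N{N_{\mathsf P_m}}\Big)<1+\delta\tag{8}$$

and the following holds. For every $\zeta>0$ and all sufficiently large $W$, the ratchet chain satisfies, for all $a>0$ and all initial states $u_0$,

$$\mathbb E\|u_W\|^2\le\tfrac18\|u_0\|^2+C_1a^2,\qquad \frac aW\sum_{t=0}^{W-1}\mathbb E[a-g_t]\le\bar ea^2+\zeta\|u_0\|^2.\tag{9}$$

The proof is in Appendix B.

### 5.2 Piecewise quadratic form

For small $\epsilon>0$, replace the restrictions of the ratchet by penalties:

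$$H(u):=\Psi(u)+\frac\epsilon2\tau^2+\frac{\epsilon^2}2\Big(p-\frac\tau\mu\Big)^2+\frac1{2\epsilon}\Big((p-U)_+^2+\sum_k(-\beta_k)_+^2\Big).\tag{10}$$

Since $v_+^2+\mu^2v_-^2=(1-\mu^2)v_+^2+\mu^2v^2$, we can write $H(u)=\frac12\|\pi(Au)\|^2$. The matrix $A$ has one row for each of the $2m+4$ squares. The $m+1$ rows that come from positive parts are the constrained ones.

The vectors $b_j$ span $\mathbb R^{m+3}$. Up to scale they satisfy exactly one relation $\sum_j\nu_jb_j=0$, whose nonzero coefficients are

$$\nu_{\mathsf G}=1,\qquad\nu_{\mathsf T}=-1,\qquad\nu_{\mathsf V}=-\cot\psi,\qquad\nu_{\mathsf P_m}=1/\sin\psi.$$

Put $\ell_j:=\|Ab_j\|^2+\epsilon$ and $c:=\sum_j\ell_j\nu_j^2/N_j$. As $\epsilon\to0$, the numbers $\ell_{\mathsf V},\ell_{\mathsf G},\ell_{\mathsf P_m}$ tend to $1$, and $\ell_{\mathsf T}$ tends to $0$. Thus $cN\to(1+N/N_{\mathsf P_m})/\sin^2\psi$. For small $\epsilon$, (8) gives

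$$2cN\bar e\le1+\delta.\tag{11}$$

Let $\omega\in\mathbb R^{m+3}$ solve

$$\langle\omega,b_j\rangle=\frac{\ell_j\nu_j}{cN_j}-\mathbf 1_{j=\mathsf G}\quad\text{for all }j.\tag{12}$$

A solution exists because the right-hand sides, weighted by $\nu_j$, sum to zero.

### 5.3 Inputs and labels

For each move $j$, take $N_j$ examples *of type $j$*, all with input

$$x_i:=\sqrt{K/\ell_j}\,\Big(Ab_j,\ \ K^{-1/4}\langle\omega,b_j\rangle-cK^{-3/4}\mathbf 1_{j=\mathsf G}\Big)\in\mathbb R^{2m+5}.\tag{13}$$

The last feature is unconstrained. Since $\ell_j>\|Ab_j\|^2$, we have $\|x_i\|^2\le K$ for large $K$. For $i$ of type $j$, set

$$z_i^0:=-\sqrt{K\ell_j}\,\frac{\nu_j}{cN_j}.$$

Then $Xz^0=(0,K^{1/4})$, so we may choose the labels by (3).

Each input has at most three nonzero constrained entries, so every line search has at most four pieces. Also, $\nabla P(w_\star)=0$. Deleting the sign constraints from this problem therefore leaves its solution unchanged, yet restores the faster rate of Proposition 1(ii).

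## 6. Conclusions

The rate of Takada et al. is sharp, including its leading constant, as $n$ and $\kappa/n$ grow. For the square loss in this regime, the exact line search needs asymptotically twice as many iterations in the worst case as the proximal step.

The result makes no claim about typical data. Our thresholds $n_0$ and $K_0$ are large and have not been estimated, and the constraints are active with zero multipliers at the optimum. We have not determined the exact rate for a fixed ratio $\kappa/n$, or the best prefactor in the primal bound.

## Appendix A: Proofs of Proposition 1(ii) and Corollary 1

**Proof of Proposition 1(ii):** We recall the argument of [8], [9]. Let $L_i:=1+\|x_i\|^2$ and $\Xi:=f+\frac12\sum_iL_iz_i^2$. The step $-\partial_if/L_i$ lowers $f$ by at least $(\partial_if)^2/(2L_i)$, so it changes $\Xi$ by at most $-z_i\partial_if$. Strong convexity gives $f\ge\frac12\|z\|^2$ and

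$$\langle z,\nabla f\rangle\ge f+\tfrac12\|z\|^2\ge\frac{2}{2+K}\,\Xi .$$

Thus $\mathbb E\Xi$ contracts by $1-2/(2n+\kappa)$, and $f\le\Xi\le(2+K)f$. Finally, $\|w\|^2=\langle w,X\alpha\rangle$ gives $n(P-D)=\frac12\|\nabla f\|^2$. This is at most $(1+\kappa)f$, because $f$ is $(1+\kappa)$-smooth.

q.e.d. of Proposition 1(ii)

**Proof of Corollary 1:** All bounds in (i) follow from Theorem 1 and Proposition 1, except $\mathcal T\ge(n+\kappa-1)/2$. For this we use the example of [3]: identical inputs of norm $R$, no constraints, and nonzero labels that sum to zero. There $\mathbb Ez^{(t)}=(1-1/(n+\kappa))^tz^{(0)}$. Jensen's inequality gives $\mathbb Eh_{\rm D}^{(t)}\ge(1-1/(n+\kappa))^{2t}h_{\rm D}^{(0)}$.

For (ii), note that $f\le\frac12\|\nabla f\|^2$. An exact step on $i$ therefore multiplies $f$ by at most $1-r_i$, where $r_i:=(\partial_if)^2/((1+K)\|\nabla f\|^2)$. The $r_i$ have mean $1/(n+\kappa)$ and are at most $1/(1+K)$. Hence

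$$\mathbb E\big(h_{\rm D}^{(t)}/h_{\rm D}^{(0)}\big)^2\le\Big(1-\frac{2-1/(1+K)}{n+\kappa}\Big)^t\to \mathrm e^{-2s}.$$

By (6) and Proposition 1(i), the mean tends to $\mathrm e^{-s}$. The variance therefore tends to zero.

q.e.d. of Corollary 1

## Appendix B: Proof of Lemma 1

By homogeneity, take $a=1$. Write

$$e:=1-g,\qquad Z:=v\sin\psi+g\cos\psi,\qquad\mathcal R:=\{(v,g):v=g\tan\psi,\ g\ge0\}.$$

A state is *feasible* if $\beta\ge0$ and $p\le U$. All moves preserve feasibility. At a feasible state, $\mathsf G$ changes $\Psi$ by $(1-g^2)/2\le\frac12$, and no other move increases $\Psi$.

Call $\mathsf V,\mathsf G,\mathsf T$ *slow*. A *block* is a finite sequence of the other moves. Given an integer $r\ge1$, a block is *regular* if:

- every $\mathsf P_k$ is immediately preceded by $\mathsf L$;
- the first occurrences of $\mathsf P_1,\dots,\mathsf P_m$ come in this order;
- after deleting all $\mathsf L$'s, it contains $r$ consecutive sweeps $\mathsf P_1\cdots\mathsf P_m$.

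Primes denote values at the end of a block. We need three lemmas.

**Lemma 2:** There is $r=r(m,\mu)$ such that a regular block, applied to a feasible state $u$ with $\tau=0$, gives $\frac\mu2\|\beta'\|^2\le\frac14\Psi(u)$.

**Lemma 3:** Fix $m$ and $M$, and let $\mu$ be sufficiently small. Apply a regular block, for any $r\ge1$, to a feasible state with $\Psi\le M$ and $\tau\ge1$. Then:

(a) $Z'\ge Z$ and $g'\ge-1$.

(b) Either $(v',g')\in\mathcal R$ or $g'<0$. The first case holds if $Z\ge0$.

(c) If $v=0$ and $g\ge0$, then $e'\le e_++\Delta$, where $\Delta:=\frac{\psi^2}2(1+\frac2m)$.

**Lemma 4:** For any choice of the parameters, there are $C$ and $\rho<1$ such that $\mathbb E\|u_t\|^2\le C(\rho^t\|u_0\|^2+1)$ for all $u_0$ and $t$.

**Proof of Lemma 2:** Each $\mathsf L$ sets $p=0$, so the only restriction on the $\mathsf P_k$ is $\beta\ge0$. In the variables $(v,g,\beta)$, their directions form a basis of the kernel of

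$$Y:=Z-\sum_k\beta_k\sin(\psi-\theta_k).$$

These moves thus perform coordinate minimization of the differentiable, strongly convex function $\Psi$ on a level set of $Y$, under separable constraints. Let $\Psi^\circ$ be the constrained minimum, attained at $(v^\circ,g^\circ,\beta^\circ)$. It is a positively homogeneous function of degree two of the scalar $Y$, and so is continuous.

A sweep is continuous, and it strictly lowers $\Psi$ unless $\Psi=\Psi^\circ$. By homogeneity and compactness, there is $\rho_0<1$ such that a sweep multiplies $\Psi$ by at most $\rho_0$ whenever $\Psi-\Psi^\circ\ge\Psi/16$. Choose $r$ with $\rho_0^r\le1/16$. Since $\Psi$ never increases,

$$\tfrac\mu2\|\beta'-\beta^\circ\|^2\le\Psi'-\Psi^\circ\le\Psi(u)/16.$$

The optimality conditions, with multiplier $\upsilon$, give

$$v^\circ_+-\mu^2v^\circ_-=\upsilon\sin\psi,\qquad\mu\beta_k^\circ=\upsilon_-\sin(\psi-\theta_k).$$

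Hence $\beta_k^\circ\le\mu v_-^\circ$, and $\frac\mu2\|\beta^\circ\|^2\le m\mu\Psi^\circ\le\Psi(u)/16$. The triangle inequality finishes the proof.

q.e.d. of Lemma 2

**Proof of Lemma 3:** For small $\mu$, we have $U\le\sqrt{2mM/\mu}\le\tau/\mu$ throughout the block. Each $\mathsf L$ therefore sets $p=U$. Consequently each $\mathsf P_k$ with $k<m$ minimizes $\Psi$ over steps $\sigma\ge0$. The derivative of $\Psi$ in the direction of $\mathsf P_k$ is

$$\partial_k=(v_+-\mu^2v_-)\cos\theta_k-g\sin\theta_k+\mu\beta_k,\qquad\text{with }\beta_m:=0.$$

(a) A step $\sigma$ of $\mathsf P_k$ changes $Z$ by $\sigma\sin(\psi-\theta_k)\ge0$. Consider the last move that is either $\mathsf P_m$ or a $\mathsf P_k$ with nonzero step. It leaves $\partial_k=0$, so

$$g'\ge-\frac{\mu^2v'_-}{\sin\theta_1}\ge-\frac{\mu\sqrt{2M}}{\sin\theta_1}\ge-1.$$

(b) After $\mathsf P_m$, either $(v,g)\in\mathcal R$, or $v$, $g$ and $Z$ are all negative. On $\mathcal R$ we have $\partial_k\ge0$ for $k<m$ and $\partial_m=0$, so $(v,g)$ never moves again. The $\mathsf P_k$ with $k<m$ cannot increase $g$. Apply these facts to the last $\mathsf P_m$, and use the monotonicity of $Z$.

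(c) Before the first $\mathsf P_m$ we have $v\ge0$. A step $\sigma\ge0$ of $\mathsf P_k$ then raises every other $\partial_l$ by $\sigma\cos(\theta_l-\theta_k)\ge0$. So each $\mathsf P_k$ can act only at its first occurrence. Together with the proof of (b), this shows that the block acts as one sweep.

For $k<m$, the step is $(g\sin\theta_k-v\cos\theta_k-\mu\beta_k)_+/(1+\mu)$. It differs by at most $2\sqrt{2M\mu}$ from the step that projects $(v,g)$ onto the half-plane $v\cos\theta_k\ge g\sin\theta_k$. The last step is the projection onto the line containing $\mathcal R$.

These $m$ projections are nonexpansive, and they carry $(0,g)$ to $g\cos^m(\psi/m)(\sin\psi,\cos\psi)$. For small $\mu$, therefore,

$$g'\ge g\cos\psi\cos^m(\psi/m)-2m\sqrt{2M\mu}\ge\Big(1-\frac{\psi^2}2-\frac{\psi^2}{2m}\Big)g-\frac{\psi^2}{2m}.$$

Substituting $g=1-e$ proves (c).

q.e.d. of Lemma 3

**Proof of Lemma 4:** Let

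$$\mathcal N:=\sqrt{2\Psi}+2(p-U)_++2\sum_k(\beta_k)_-.$$

The move $\mathsf G$ raises $\mathcal N$ by at most $1$, and no other move raises it. Only $\mathsf P_k$ with $k<m$ and $l:=\max\{-\beta_k,p-U\}>0$ needs checking. Since $\sqrt{2\Psi}$ is $1$-Lipschitz, it rises by at most $\sqrt2\,l$, while the other terms fall by at least $2l$.

Consider the fixed sequence consisting of $\mathsf P_1\cdots\mathsf P_{m-1}$, then $\mathsf T$, a regular block, $\mathsf V$ and $\mathsf G$. Its first part makes any state feasible. By Lemma 2, the whole sequence takes $\mathcal N$ to at most $\mathcal N/2+1$. It has positive probability. If its length is $W_0$, Minkowski's inequality gives, for some $\rho_1<1$,

$$\|\mathcal N_{t+W_0}\|_{L^2}\le\rho_1\|\mathcal N_t\|_{L^2}+W_0 .$$

This proves the bound for $(v,g,\beta)$. Since $\mathsf T$ and $\mathsf L$ each have probability at least $1/n_0$,

$$\mathbb E\tau_{t+1}^2\le\Big(1-\frac1{2n_0}\Big)\mathbb E\tau_t^2+C\,\mathbb Ee_t^2,\qquad \mathbb Ep_{t+1}^2\le\Big(1-\frac1{n_0}\Big)\mathbb Ep_t^2+\mathbb E\Big[U_t^2+\frac{\tau_t^2}{\mu^2}\Big].$$

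The bound follows for $\tau$, and then for $p$.

q.e.d. of Lemma 4

We now prove Lemma 1. Set

$$\bar e:=\frac{\psi^2(1+3/m)}{2(1-\psi^2)}>\frac\Delta{1-\psi^2},$$

and fix $m$ so large that $2\bar e/\sin^2\psi<1+\delta$. Take $N_{\mathsf T}=2$ and $N=2\Lambda^2$, where the integer $\Lambda\ge2$ is chosen below. The main task is to arrange that **every stationary law with finite second moment has $\mathbb Ee<\bar e$.**

Such a law is supported on feasible states, because the feasible set is absorbing and is reached almost surely. Write the transition kernel as $\sigma_0\mathcal S+(1-\sigma_0)\mathcal F$, where $\sigma_0$ is the probability of a slow move. Iterating the stationarity equation for a law $\Pi$ gives

$$\Pi=\Pi\mathcal S\sum_{k\ge0}\sigma_0(1-\sigma_0)^k\mathcal F^k.$$

So $\Pi$ is also stationary for *rounds*, each consisting of a slow move and the independent block that follows it. Let $p_*$ be the probability that a block is not regular, with $r$ from Lemma 2. Our choices will ensure $p_*\le\frac12$.

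*Step 1: Energy bounds.* The expected change of $\Psi$ in one move is zero, and $\mathsf V$ and $\mathsf G$ are equally likely. Hence

$$\mathbb E\Psi_0\le\tfrac12,\qquad\text{and so}\qquad\mathbb Ee^2\le4.\tag{A·1}$$

With probability at least $1/(6\Lambda^2)$, independently of its starting state, a round consists of $\mathsf T$ and a regular block. In that case $\Psi'\le\Psi/4+\Psi_0'$ by Lemma 2. Otherwise $\Psi'\le\Psi+\frac12$. Stationarity gives

$$\mathbb E\Psi\le8\Lambda^2.\tag{A·2}$$

This bound does not depend on $\mu$.

*Step 2: States with small $\tau$ contribute little.* Define $\chi$ by $\chi(0)=0$ and the following derivative: $\dot\chi=1$ on $(-\infty,\Lambda]$, $\dot\chi=0$ on $[2\Lambda,\infty)$, and $\dot\chi$ is linear in between. Only $\mathsf G$ and $\mathsf T$ change $\tau$, so stationarity gives

$$\Lambda^2\,\mathbb E[\chi(\tau+e)-\chi(\tau)]=\mathbb E\chi(\tau)\le2\Lambda.$$

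Also $\chi(\tau+e)-\chi(\tau)\ge\dot\chi(\tau)e-e^2/(2\Lambda)$. By (A·1), $\mathbb E[\dot\chi(\tau)e]\le4/\Lambda$. Therefore

$$\mathbb Ee\le4/\Lambda+\mathbb E[e_+\mathbf 1_{\tau\ge\Lambda}].\tag{A·3}$$

*Step 3: States with large $\tau$.* Run $2J$ stationary rounds, with states $u^0,\dots,u^{2J}$. For $M>J$, let $\mathcal E$ be the event that:

- no $\mathsf T$ occurs, and all blocks are regular;
- among rounds $2,\dots,J$, some $\mathsf V$-round is immediately followed by a $\mathsf G$-round;
- $\Psi(u^0)\le M-J$ and $\sum_{l<2J}|e(u^l)|\le\Lambda-1$.

By (A·1), (A·2) and Markov's inequality,

$$\Pr(\mathcal E^c)\le\frac J{\Lambda^2}+2Jp_*+J2^{1-J}+\frac{8\Lambda^2}{M-J}+\frac{4J}{\Lambda-1}.\tag{A·4}$$

Suppose that $\mathcal E$ holds and $\tau(u^{2J})\ge\Lambda$. Then every block starts with $\tau\ge1$ and $\Psi\le M$, so Lemma 3 applies to all of them.

Just before the specified $\mathsf V$-round we have $g\ge-1$. Just after it we have $Z\ge-\cos\psi$, and either $(v,g)\in\mathcal R$ or $g<0$. In both cases the following $\mathsf G$ makes $Z\ge0$, so that round ends on $\mathcal R$. Applied on $\mathcal R$, both $\mathsf V$ and $\mathsf G$ leave $Z\ge0$. Hence all later rounds end on $\mathcal R$, and in particular $e(u^J)\le1$.

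From then on, a $\mathsf V$-round takes $e$ to at most $e_++\Delta$, by Lemma 3(c). A $\mathsf G$-round starting at $(g\tan\psi,g)$ ends with

$$g'=Z'\cos\psi\ge g\sin^2\psi+\cos^2\psi,$$

by Lemma 3(a). It thus takes $e$ to at most $\psi^2e_+$.

Define $\hat e_J:=1$. Let $\hat e_{l+1}$ be $\hat e_l+\Delta$, $\psi^2\hat e_l$ or $0$ according as round $l+1$ starts with $\mathsf V$, $\mathsf G$ or $\mathsf T$. On the event under consideration, $e(u^{2J})_+\le\hat e_{2J}$. Unconditionally,

$$\mathbb E\hat e_{l+1}\le\frac{1+\psi^2}2\,\mathbb E\hat e_l+\frac\Delta2 .$$

Combining this with (A·3), and using the Cauchy–Schwarz inequality on $\mathcal E^c$, gives

$$\mathbb Ee\le\frac\Delta{1-\psi^2}+\Big(\frac{1+\psi^2}2\Big)^J+\frac4\Lambda+2\sqrt{\Pr(\mathcal E^c)}.\tag{A·5}$$

*Step 4: Choice of parameters.* Choose $J$, then $\Lambda$, then $M$ large. Next choose $\mu$ by Lemma 3 and $r$ by Lemma 2.

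It remains to make $p_*$ small. Put $N_{\mathsf P_k}:=2B_2B_1^{m-k}$ and $N_{\mathsf L}:=2B_3$, and choose the integers $B_1,B_2,B_3$ successively. Each of the following holds with probability as close to one as desired.

- For large $B_1$, the first occurrences in an infinite sequence of $\mathsf P$-moves are ordered.
- For large $B_2$, a block has enough $\mathsf P$-moves to contain $r$ consecutive sweeps.
- For large $B_3$, each $\mathsf P$-move is immediately preceded by $\mathsf L$. This choice does not affect the law of the block with its $\mathsf L$'s deleted.

Thus (A·4) and (A·5) give $\mathbb Ee<\bar e$. A large $B_2$ also ensures (8).

*Step 5: Finite windows.* The first inequality in (9) follows from Lemma 4. Suppose that the second fails for arbitrarily large $W$. Its left side is at most $C(1+\|u_0\|)$, so the violating initial states are bounded.

By Lemma 4, the averages of the laws of $u_0,\dots,u_{W-1}$ then have bounded second moments. A subsequence converges weakly, together with its first moments. The moves are continuous, so the limit is stationary (the Krylov–Bogoliubov argument). It has finite second moment and satisfies $\mathbb Ee\ge\bar e$, a contradiction.

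q.e.d. of Lemma 1

## Appendix C: Proofs of Theorems 1 and 2

It suffices to prove (6) with $4\delta$ in place of $\delta$, for $\delta<\frac14$. Take the chain from Lemma 1 and put

$$\delta':=\frac\delta{3C_1},\qquad\zeta:=\frac{\delta'\bar e}{16(1+\delta)}.$$

Fix $W$ satisfying (9). We will choose $\epsilon$ small, and then $K$ large. Constants $C_0$ are independent of $\epsilon$ and $K$. Constants $C$, and those in $O(\cdot)$, are independent of $K$. For now let $n=n_0$.

For $i$ of type $j$, write $z_i=\sqrt{\ell_j/K}\,s_i$. Let $S_j$ be the sum of the $s_i$ of type $j$. Define

$$u:=\sum_jS_jb_j,\qquad a:=-\frac cKS_{\mathsf G},\qquad\xi_i:=\frac{\ell_j}K\Big(s_i-\frac{S_j}{N_j}\Big),\qquad Q:=\sum_i\xi_i^2.$$

Initially $(u,a,Q)=(0,1,0)$. The $b_j$ with $j\ne\mathsf G$ form a basis, so

$$S_j=-K\nu_ja/c+O(\|u\|).\tag{A·6}$$

Writing $j(i)$ for the type of $i$, (4) and (13) give

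$$f=\frac1{2K}\sum_i\ell_{j(i)}s_i^2+H(u)+\frac12\big(K^{1/4}a+K^{-1/4}\langle\omega,u\rangle\big)^2.\tag{A·7}$$

Let $\sigma_i$ be the exact step in the variable $s_i$. The first lemma below shows that Algorithm 1 simulates the ratchet. The second controls the differences between copies of an example.

**Lemma 5:** For $i$ of type $j$,

$$\|u+\sigma_ib_j-\mathcal M_j(u,a)\|\le(C_0\epsilon+CK^{-1/2})(|a|+\|u\|)+C|\xi_i|.$$

**Lemma 6:** After one iteration,

$$\mathbb EQ'\le\Big(1-\frac2{n+\kappa}\Big)Q+\frac C{K^2}(a^2+\|u\|^2+Q).$$

**Proof of Lemma 5:** Differentiate (A·7) with respect to $s_i$, at the point where $s_i$ has been increased by $\sigma$. By (A·6), the leading part of the first term's derivative is $\xi_i-\ell_j\nu_ja/(cN_j)$. That of the last term is $a\langle\omega,b_j\rangle$. Using (12), the derivative is

$$\langle\nabla H(u+\sigma b_j),b_j\rangle-a\mathbf 1_{j=\mathsf G}+\xi_i+O\big(K^{-1/2}(|a|+\|u\|+|\sigma|)\big).\tag{A·8}$$

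Let $\tilde\sigma$ be the zero of the sum of its first two terms, and let $\hat\sigma$ be the step of $\mathcal M_j$. We claim that $|\tilde\sigma-\hat\sigma|\le C_0\epsilon(|a|+\|u\|)$.

- For $\mathsf V$ and $\mathsf P_m$, the two steps are equal.
- For $\mathsf G$, that sum has slope at least $1$, and its magnitude at $\hat\sigma$ is at most $C_0\epsilon(|a|+\|u\|)$.
- For $\mathsf T$, the slope is at least $\epsilon$, and the value at $\hat\sigma$ is $-\epsilon^2p/\mu$.
- For $\mathsf P_k$ with $k<m$, put $l:=\max\{-\beta_k,p-U\}$ and $\varphi(\sigma):=\Psi(u+\sigma b_j)$. If $\dot\varphi(l)\le0$, the steps are equal. Otherwise $\hat\sigma=l$ and $0\le(l-\tilde\sigma)/\epsilon\le\dot\varphi(\tilde\sigma)\le\dot\varphi(l)\le C_0\|u\|$.
- For $\mathsf L$, direct minimization gives an error of at most $\epsilon^3|\tau/\mu-U|$.

The curvature of $f$ in $s_i$ is at least $\min\{\mu,\epsilon\}^2$. Evaluating (A·8) at $\tilde\sigma$ therefore gives $|\sigma_i-\tilde\sigma|\le C|\xi_i|+CK^{-1/2}(|a|+\|u\|)$.

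q.e.d. of Lemma 5

**Proof of Lemma 6:** The exact derivative along $s_i$ has the form $\xi_i+F_j(\sigma)$, where $F_j$ is the same for all examples of type $j$. The function $F_j$ is strictly increasing, with slope at most $\ell_j(1+K)/K$. If $\bar\sigma_j$ is its zero, then

$$(\sigma_i-\bar\sigma_j)\,\xi_i\le-\frac{K\xi_i^2}{\ell_j(1+K)}.$$

A step on $i$ gives $Q'\le Q+2\ell_j\sigma_i\xi_i/K+\ell_j^2\sigma_i^2/K^2$. Average over $i$, using that the $\xi_i$ of each type sum to zero, and bound $\sigma_i^2$ by Lemma 5.

q.e.d. of Lemma 6

We now prove Theorem 1. Define

$$\Phi:=a^2-\frac{\delta'W}\kappa\|u\|^2-\sqrt K\,Q.$$

Call a state *good* if $a>0$ and $\Phi>0$. Consider $W$ iterations from a good state $(u,a,Q)$, and put $\varrho^2:=a^2+\|u\|^2$. Then $\varrho\le C\sqrt K\,a$ and $\sqrt Q\le K^{-1/4}a$.

By Lemma 5 and induction, all $W$ steps have size at most $C\varrho$. So for $t\le W$,

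$$|a_t-a|\le C\varrho/K\le CK^{-1/2}a,\qquad\sqrt{Q_t}\le CK^{-1/4}a.\tag{A·9}$$

In particular, $a_W>0$ for large $K$.

Let $\hat u_t$ be the ratchet chain started at $u$, with amplitude $a$ and the same sequence of types. Lemma 5, (A·9) and the Lipschitz property of the moves give

$$\|u_t-\hat u_t\|\le(C_0\epsilon+CK^{-1/4})\varrho\le\tfrac12\zeta\varrho\qquad(t\le W).\tag{A·10}$$

Here we have fixed $\epsilon$ small enough for both (11) and (A·10), and taken $K$ large.

Only type $\mathsf G$ changes the amplitude. It is drawn with probability $N/n$, independently of the past, and it lowers the amplitude by

$$\frac cK(g_{t+1}-g_t)\le\frac cK(a-\hat g_t+\zeta\varrho).$$

Using $a_W^2\ge a^2+2a(a_W-a)$, then (9) and (11), we obtain

$$\mathbb Ea_W^2\ge a^2-\frac{2cNW}\kappa(\bar ea^2+2\zeta\varrho^2)\ge a^2-\frac W\kappa\Big((1+\delta)a^2+\frac{\delta'}8\varrho^2\Big).$$

By (9), (A·10) and Lemma 6, for large $K$ we also have

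$$\mathbb E\|u_W\|^2\le\tfrac12\|u\|^2+3C_1a^2,\qquad\sqrt K\,\mathbb EQ_W\le\Big(1-\frac2{n+\kappa}\Big)^W\sqrt K\,Q+\frac{\delta'W}{8\kappa}\varrho^2.$$

Combining these three estimates yields

$$\mathbb E\Phi_W\ge\Big(1-\frac{(1+2\delta+\delta'/4)W}\kappa\Big)a^2-\frac34\cdot\frac{\delta'W}\kappa\|u\|^2-\Big(1-\frac2{n+\kappa}\Big)^W\sqrt K\,Q.$$

Put $\vartheta:=1-(1+3\delta)W/\kappa$. For large $K$, $\vartheta$ is at least $\frac34$ and at least $(1-\frac{1+4\delta}{n+\kappa})^W$. The latter exceeds $(1-\frac2{n+\kappa})^W$. Hence

$$\mathbb E\Phi_W\ge\vartheta\Phi+\frac{\delta W}{2\kappa}a^2.\tag{A·11}$$

Let $\Phi^+$ equal $\Phi$ on good states and $0$ elsewhere. Since $a_W>0$ after a good state, $\mathbb E\Phi_W^+\ge\vartheta\Phi^+$ holds from every state. Initially $\Phi^+=1$, so

$$\mathbb E\Phi_{kW}^+\ge\vartheta^k\qquad(k\ge0).\tag{A·12}$$

*Dual error.* At a good state, (A·6) and (A·7) give

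$$f\ge\frac1{2K}\sum_j\frac{\ell_jS_j^2}{N_j}\ge(1-CK^{-1/2})\frac{Ka^2}{2c}.$$

On the other hand, $f(z^0)=K/(2c)+\sqrt K/2$. Therefore $h_{\rm D}^{(kW)}\ge(1-CK^{-1/2})h_{\rm D}^{(0)}\Phi_{kW}^+$. The dual error never increases, so (A·12) with $k=\lceil t/W\rceil$ proves the first bound in (6).

*Primal error.* For $t\ge1$, put $k=\lfloor(t-1)/W\rfloor$. Suppose that the state at time $kW$ is good and that iteration $t$ draws an example $i$ of type $\mathsf G$. The latter event has conditional probability $N/n$. Exact minimization leaves $\langle x_i,\pi(Xz)\rangle=-z_i$. By (4) and (A·9),

$$nh_{\rm P}^{(t)}\ge\frac{z_i^2}2=\frac K{2\ell_{\mathsf G}}\Big(\xi_i-\frac{\ell_{\mathsf G}\,a_t}{cN}\Big)^2\ge\frac{Ka_{kW}^2}C.$$

Now (A·12) gives the second bound in (6). At $t=0$, an example of type $\mathsf V$ has $\langle x_i,\pi(Xz^0)\rangle^2=K\langle\omega,b_{\mathsf V}\rangle^2/\ell_{\mathsf V}\ge K/C$, so the bound holds there too.

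*Larger $n$.* For $n>n_0$, take $K=\kappa/n$ and add $n-n_0$ examples with zero input and zero label. Their dual variables never move. Among $t$ iterations, the number that draw an original example is binomial with parameter $n_0/n$. Averaging over this number replaces $(1-\frac{1+4\delta}{n_0(1+K)})^t$ by $(1-\frac{1+4\delta}{n(1+K)})^t$, as required.

q.e.d. of Theorem 1

**Proof of Theorem 2:** Fix $K$ as above. Constants in $O(\cdot)$ may now depend on $K$. Use the inputs $\sqrt\gamma\,x_i$, and give the label $+1$ to half of the examples of each type and $-1$ to the other half. Then $Xy=0$, so $w_\star=0$. The dual optimum is $\alpha_\star=y$ for the quadratic hinge loss and $\alpha_\star=y/2$ for the log loss.

Near the optimum,

$$\phi_i^*(-\alpha_{\star,i}-z_i)=\text{const}+\tfrac\gamma2z_i^2+\Gamma(z_i),\qquad\Gamma(0)=0,\quad\dot\Gamma(z_i)=O(|z_i|^3),$$

and $-\phi_i'(s)=\alpha_{\star,i}-s/\gamma+O(|s|^3)$. Both remainders vanish for the quadratic hinge loss. As $z\to0$, the errors $nh_{\rm D}$ and $nh_{\rm P}$ therefore equal $\gamma(1+o(1))$ times the expressions in (4).

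Start from $\alpha_\star+\epsilon_0z^0$, with $\epsilon_0>0$ small. Since $D$ is strongly concave and never decreases, $\|z\|=O(\epsilon_0)$ at all times. We have $q=-\partial_if(z)+O(\|z\|^3)$, and (5) equals

$$\gamma\big(f(z)-f(z+\eta q\mathbf e_i)\big)-\eta\big(\Gamma(z_i+q)-\Gamma(z_i)\big).$$

In the variable $\eta q$, this is the square-loss line search, with its linear coefficient and one endpoint perturbed by $O(\|z\|^3)$. By strong concavity, the step changes by $O(\|z\|^3)$.

Square-loss steps are Lipschitz in $z$, and $\Phi$ is a quadratic form in $z$. At a good state $\|z\|=O(a)$, so $\Phi_W$ changes by $O(\|z\|^4)=O(\epsilon_0^2a^2)$. For small $\epsilon_0$, the last term of (A·11) absorbs this change. Hence (A·12) holds with the factor $\epsilon_0^2$.

The dual and primal estimates follow as before, with relative errors that vanish as $\epsilon_0\to0$. Any added zero inputs receive the label $+1$ and start at their optimal dual values.

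q.e.d. of Theorem 2
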